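# Hearing a ReLU Network: Recovery from the Hessian Spectrum and Its Breakdown

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hessian eigenvalues at a trained network carry traces of its symmetries. We ask whether they determine the network itself. For two-layer bias-free ReLU networks with $h\ge3$ neurons and Gaussian inputs in dimension $d\ge4$, the answer has a sharp threshold. A generic network is determined by the spectrum at its global minimum, up to the evident ambiguities, if and only if $h<d(d-1)/2$. Among networks with balanced layers, a generic network is determined at every width. The proof rests on the transcendence of the angles in the ReLU kernel, through the Ax–Schanuel theorem.

Genericity cannot be dropped. Any finite list of finite groups occurs as the symmetry groups of networks sharing one spectrum, with at most 40 distinct eigenvalues. In particular, large multiplicities can occur without any symmetry.

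| Networks | Width | Equivalence classes sharing a generic spectrum |
|---|---|---|
| all | $h<\binom d2$ | one |
| all | $h=\binom d2$ | finitely many, and more than one on an open set |
| all | $h>\binom d2$ | a family of dimension $h-\binom d2$ |
| balanced | any | one |

Arjevani (2026) explains the clusters in Hessian spectra as remnants of multiplicities forced by hidden symmetries. That work also identifies *spectral refraction*, the distortion of the spectrum by the parameter metric. Following Kac (1966), its Section 2.6 asks what the multiplicities reveal about the symmetries.

We consider the eigenvalues themselves, and ask how much of the network survives in them once refraction is allowed. Rescaling a neuron changes the spectrum without changing the predictor. The problem is whether such a change can be compensated by moving the other weights.

## 1 Introduction

We first describe the setting and the earlier work, and then state the results. Section 2 introduces the tools. Section 3 derives the theorems using two propositions, which are proved in Section 4.

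### 1.1 Phenomenology

Throughout, $d\ge4$, $h\ge3$ and $h_*=\binom d2$. A *network* is a pair $(W,a)$, where $a\in\mathbb R^h$ and $W$ has nonzero rows $w_1,\dots,w_h\in\mathbb R^d$. With $\sigma$ the ReLU, it computes
$$N(x;W,a)=\sum_{i=1}^h a_i\,\sigma(w_i\cdot x).$$

**Learning problem.** Inputs $x\sim\mathcal N(0,I_d)$ are labeled by a network $(W,a)$. Both layers of a network of the same size are fitted under the squared loss.

The point $(W,a)$ is a global minimum of the expected loss. The Euclidean Hessian there equals the Gauss–Newton matrix
$$H=2\,\mathbb E[\nabla N\,\nabla N^\top].$$
Its nonzero spectrum is also, up to a constant factor, that of the Fisher matrix and of the finite-width neural tangent kernel (NTK) operator. Two networks of the same size are *isospectral* if their Hessians have the same eigenvalues with multiplicity.

Three operations preserve the spectrum: orthogonal changes of the input, permutations of the neurons, and sign changes of the $a_i$. Networks related by these operations are *equivalent*. A network is *balanced* if $|a_i|=\|w_i\|$ for all $i$. Gradient flow preserves this condition (Du, Hu and Lee, 2018). *Generic* means outside a set of measure zero in the family considered.

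### 1.2 Previous work on spectra and identifiability

**From the network to the spectrum.** Arjevani and Field (2020, 2021) compute spectra at symmetric minima of two-layer ReLU networks. Arjevani (2026) goes beyond weight symmetries, and Kühn and Rosenow (2026) relate small eigenvalues to approximate symmetries. The effect of rescaling is studied by Dinh et al. (2017), and described as diagonal preconditioning by Sareen et al. (2026).

**Identifiability.** Most identifiability results start from the predictor; see Grillo and Montúfar (2026). The closest result known to us is Proposition C.5.1 of arXiv:2612.21363. It identifies a shallow ReLU network in general position from its predictor together with its NTK on the whole input space. Yang (2026) constructs spectrally indistinguishable input laws for quadratic networks.

**Spectral geometry.** A generic hyperbolic surface is determined by its spectrum (Wolpert, 1979), although isospectral surfaces exist (Vignéras, 1980). Our results follow the same pattern, by different methods.

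To our knowledge, these works leave two gaps.

- **Recovery from eigenvalues alone.** The identifiability results for networks use values of the predictor or the kernel. Here only an unordered list of eigenvalues is given.
- **Necessity of symmetry.** Symmetry forces multiplicities, but the converse has not been examined in this setting.

### 1.3 Overview: what can be heard

**Theorem 1.**

1. *If $h<h_*$, every network isospectral to a generic network is equivalent to it.*
2. *If $h=h_*$, a generic network is isospectral to finitely many equivalence classes. On a nonempty open set of networks there is more than one such class.*
3. *If $h>h_*$, a generic network belongs to an $(h-h_*)$-dimensional family of pairwise inequivalent isospectral networks. The angles between neurons vary along this family.*

The competitor in part 1 is arbitrary. It need not be generic or close to the given network. The failure above the threshold is due to refraction, and disappears once the rescalings are fixed.

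**Theorem 2.** *For every $h\ge3$, every balanced network isospectral to a generic balanced network is equivalent to it.*

**The mechanism.** Having more eigenvalues than parameters suggests local uniqueness, but says nothing about distant competitors. To exclude these, we use that the characteristic polynomial involves the angles between neurons both directly and through their sines and cosines. The angles are algebraically independent of the sines and cosines. If the spectrum has even one eigenvalue to spare, Ax's theorem forces the angles of a competitor to be affine functions of the original angles. The scales of the neurons can then be varied with both sets of angles fixed, and the remaining problem is algebraic.

### 1.4 Overview: what cannot be heard

The *distribution group* of a network consists of the pairs of invertible affine maps of the input and the label that preserve the data law. In Arjevani (2026), it combines with symmetries of the pointwise Gauss–Newton form to give the *composite invariances* of the Hessian.

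Let $\Gamma$ be a strongly regular graph on $d$ vertices, neither complete nor empty. Let $\Sigma$ have entries $-1$ on edges, $1$ on nonedges and $0$ on the diagonal. For $0<\rho<1/d$, define the balanced network
$$h=d,\qquad W=(I+\rho\Sigma)^{1/2},\qquad a=\mathbf 1. \tag{1}$$
As $\rho\to0$, it approaches the target $\mathbf 1^\top\sigma(x)$ studied in that work.

**Theorem 3.** *The Hessian spectrum of (1) depends only on $\rho$ and the parameters of $\Gamma$, and has at most 40 distinct values. The distribution group is isomorphic to $\operatorname{Aut}\Gamma$. If this group is trivial, every composite invariance of the Gauss–Newton form acts as $\pm I$ modulo the Hessian kernel.*

*Moreover, for any finite groups $G_1,\dots,G_n$ there are isospectral networks of the form (1), in arbitrarily large dimensions, with these distribution groups.*

For example, the $4\times4$ rook's graph and the Shrikhande graph give isospectral networks with $d=16$ and groups of orders 1152 and 192.

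## 2 Concepts and Methods

### 2.1 Angles and scales

Set
$$v_i=\frac{w_i}{\|w_i\|},\qquad \alpha_i=a_i^2,\qquad \beta_i=a_i^2+\|w_i\|^2,$$
$$c_{ij}=v_i\cdot v_j,\qquad s_{ij}=\sqrt{1-c_{ij}^2},\qquad \varphi_{ij}=\pi-\arccos c_{ij}.$$
We call the $\alpha_i,\beta_i$ *scales*, and the $m=\binom h2$ numbers $\varphi_{ij}$ *angles*. The subscript $ij$ is dropped when clear.

Let $R_{ij}$ be the reflection of $\operatorname{span}(v_i,v_j)$ exchanging $v_i$ and $v_j$, extended by zero. For collinear vectors, put $sR=0$.

**Lemma 4.** *The spectrum of $H$ consists of $h$ zeros and the spectrum of $TK$ on $(\mathbb R^d)^h$, where*
$$T=\bigoplus_i\big(\alpha_iI+(\beta_i-\alpha_i)v_iv_i^\top\big),\qquad K=I+\tfrac1\pi A,$$
$$A_{ii}=0,\qquad A_{ij}=\varphi_{ij}I+s_{ij}R_{ij}. \tag{2}$$
*If no two $v_i$ are collinear, then $K$ is positive definite.*

*Proof.* Put $g(x)=(\mathbf 1_{v_i\cdot x>0}\,x)_i$ and $\Lambda(\delta W,\delta a)=(a_i\delta w_i+\delta a_iw_i)_i$. Then $\nabla N=\Lambda^\top g$ and $\Lambda\Lambda^\top=T$.

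Two neurons are jointly active on a planar wedge of opening $\varphi$. Integration in polar coordinates gives $2\mathbb E[gg^\top]=K$, as in the standard computation of Cho and Saul (2009). Thus $H=\Lambda^\top K\Lambda$, which gives the spectrum.

If $\sum_i\mathbf 1_{v_i\cdot x>0}\,y_i\cdot x=0$ almost everywhere, comparing the two sides of $v_i^\perp$ gives $y_i=0$. Hence $K$ is positive definite. ∎

Put $u_{ij}=(v_j-cv_i)/s$ and $\kappa=s-\varphi c$. Then $A_{ij}=A_{ji}$ acts as $\varphi$ on the orthogonal complement of the plane, and
$$A_{ij}v_i=(s+\varphi c)v_j+\varphi s\,u_{ji},\qquad A_{ij}u_{ij}=\varphi s\,v_j+\kappa\,u_{ji}. \tag{3}$$

### 2.2 The spectral map

We treat the general and balanced cases together. Write $z=(\alpha,\beta)$ in the former. In the latter, $\beta=2\alpha$ and we write $z=\alpha$. Let $\mathcal P$ be the semialgebraic set of pairs $(z,C)$ arising from networks, where $C=(c_{ij})$. Two networks are equivalent exactly when their pairs differ by a permutation of the neurons.

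Let $D=\dim\mathcal P$. In the general case,
$$D=2h+m\quad(h\le d),\qquad D=hd+h-h_*\quad(h\ge d-1).$$
In the balanced case $D$ is smaller by $h$.

The conditions $\alpha_i>0$, $|c_{ij}|<1$ and $\operatorname{rank}C=\min(h,d)$ define a dense analytic manifold $\mathcal P^\circ\subset\mathcal P$. Its complement has dimension less than $D$. The map from networks to $\mathcal P^\circ$ is a submersion off a null set, so it suffices to prove generic statements on $\mathcal P^\circ$.

We work on coordinate boxes $B\subset\mathcal P^\circ$ whose coordinates $p=(p_1,\dots,p_D)$ consist of $z$ and some of the $c_{ij}$. All $c_{ij}$ and $s_{ij}$ are algebraic over $\mathbb Q(p)$.

The spectrum is encoded by
$$F=\big(\operatorname{tr}(TK)^k\big)_{k=1}^{hd}.$$
On $\mathcal P^\circ$, its components are polynomials over $\mathbb Q$ in $z,c,s^{\pm1},\varphi$ and $1/\pi$. For $\xi\in\mathbb Q^m$, let $\partial_\xi F$ be their derivative in $\varphi$ along $\xi$, **with $z,c,s$ held fixed**.

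The map $F$ is definable in the o-minimal structure $\mathbb R_{\rm an}$. We use the standard dimension theory, definable choice and analytic cell decomposition of that structure (van den Dries and Miller, 1996).

### 2.3 Transcendence of the angles

We use Theorem 3 of Ax (1971) in the following form. If analytic functions $y_1,\dots,y_n$ on a box are $\mathbb Q$-linearly independent modulo constants, then
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(y,e^{\mathrm iy})\ge n+r,$$
where $r$ is the generic rank of their Jacobian.

Choose $D-r$ coordinates that complete $y$ to a system of rank $D$. The derivations annihilating $y$ also annihilate $e^{\mathrm iy}$, and they separate these coordinates. The coordinates are therefore algebraically independent over $\mathbb C(y,e^{\mathrm iy})$, and
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(p,y,e^{\mathrm iy})\ge n+D. \tag{4}$$

**Lemma 5.** *On every box $B$, the angles are $\mathbb Q$-linearly independent modulo constants. The functions $p,\varphi$ are algebraically independent over $\mathbb C$, and $p,\varphi,\pi$ are algebraically independent over $\mathbb Q$.*

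*Proof.* The configurations $(v_i)$ without collinear pairs form a connected analytic manifold $U$. A linear relation among the angles extends to $U$, and by continuity to all configurations. Move $v_i$ along a short geodesic through $v_j$. Only $\varphi_{ij}$ fails to be differentiable, so its coefficient is zero.

Since $e^{\mathrm i\varphi}=-c+\mathrm is$ is algebraic over $\mathbb Q(p)$, (4) gives the second assertion. The third follows from the transcendence of $\pi$. ∎

## 3 Spectral Analysis

We need two propositions. The first says that the direct dependence of the spectrum on the angles cannot be imitated by moving the network.

**Proposition 6.**

*(a) Suppose $h<h_*$, or consider the balanced case. For each nonzero $\xi\in\mathbb Q^m$, the vectors $\partial_{p_1}F,\dots,\partial_{p_D}F,\partial_\xi F$ are linearly independent at generic points.*

*(b) In the general case with $h\ge h_*$, the generic rank of $F$ is $hd$.*

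The second concerns fixed angles. Write $f_C(z)=F(z,C)$, a polynomial map that we extend to complex $z$.

**Proposition 7.** *Let $C$ be generic, and let $C'$ have no collinear pair. Suppose $f_C(z)$ lies in the image of $f_{C'}$ for all $z$ in a nonempty real open set. Then, for $z$ outside a proper algebraic subset, $f_C(z)=f_{C'}(z')$ implies that $(z',C')$ is a permutation of $(z,C)$.*

### 3.1 Generic uniqueness

*Proof of Theorem 1(1) and Theorem 2.* The points of $\mathcal P^\circ$ with an inequivalent isospectral partner form a definable set. Suppose it is not null, so that it has interior.

**An analytic family of partners.** By Proposition 6, $F$ is generically an immersion. Since $F(\mathcal P\setminus\mathcal P^\circ)$ has dimension less than $D$, its preimage has empty interior. Definable choice and cell decomposition therefore give a box $B$ and an analytic map
$$B\to\mathcal P^\circ,\qquad p\mapsto p'=(z',C'),$$
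with $F(p')=F(p)$ and $p'$ never a permutation of $p$.

This map has generic rank $D$, because $F$ does. By Lemma 5, the angles $\varphi'$ of $p'$ are also $\mathbb Q$-linearly independent modulo constants.

**An upper bound.** In the fraction field $\mathcal M$ of the complex-valued analytic functions on $B$, put
$$\mathbb F=\mathbb C(z,c,s,\varphi),\qquad \mathbb F'=\mathbb C(z',c',s',\varphi').$$
Both fields have transcendence degree at most $D+m$. Let
$$L=\{\ell\in\mathbb Q^m:\ \ell\cdot\varphi-\ell'\cdot\varphi'\text{ is constant for some }\ell'\in\mathbb Q^m\}.$$
Choose a basis $\ell_1,\dots,\ell_l$ of $L$ such that the $\ell_k$ and the corresponding $\ell_k'$ are integral. Then
$$\mathbb F_0=\mathbb C\big(F,\ \ell_k\cdot\varphi,\ e^{\mathrm i\ell_k\cdot\varphi}:k\le l\big)\subseteq\mathbb F\cap\mathbb F'.$$
Modulo constants, $\varphi$ and $\varphi'$ together span a rational space of dimension $2m-l$. By (4),
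$$2m-l+D\le\operatorname{trdeg}\mathbb F\mathbb F'\le2(D+m)-\operatorname{trdeg}\mathbb F_0 .$$
Hence
$$\operatorname{trdeg}\mathbb F_0\le D+l. \tag{5}$$

**A lower bound.** Suppose $l<m$. Choose a nonzero rational $\xi$ orthogonal to $L$, and rational vectors $\zeta_1,\dots,\zeta_l$ with $\ell_j\cdot\zeta_k=\delta_{jk}$. By Lemma 5, $\partial_\xi$ and the $\partial_{\zeta_k}$ are well-defined derivations of $\mathbb F$.

Suppose that a combination
$$\partial=\sum_jx_j\partial_{p_j}+x_0\partial_\xi+\sum_ky_k\partial_{\zeta_k},\qquad x_j,y_k\in\mathcal M,$$
vanishes on $\mathbb F_0$. The derivations $\partial_{p_j}$ obey the chain rule for the exponential. The others annihilate $e^{\mathrm i\varphi}=-c+\mathrm is$. Consequently,
$$0=\partial(\ell_k\cdot\varphi)+\mathrm i\,e^{-\mathrm i\ell_k\cdot\varphi}\,\partial\big(e^{\mathrm i\ell_k\cdot\varphi}\big)=y_k .$$
Now $\partial F=0$ and Proposition 6(a) give $x_0=\dots=x_D=0$. Thus $\mathbb F_0$ has $D+l+1$ independent derivations, contradicting (5).

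**Conclusion.** We have $l=m$, so $\varphi$ and $\varphi'$ have the same rational span modulo constants. In particular, $C'$ depends only on $C$. Fix a generic $C$ and let $z$ vary in the box. Proposition 7 shows that some $p'$ is a permutation of $p$, a contradiction. ∎

Comparing Ax's inequality with an algebraic upper bound is a standard device in the theory of unlikely intersections; see Zilber (2002).

### 3.2 At and above the threshold

*Proof of Theorem 1(3).* By Proposition 6(b), $F$ is a submersion at a generic point. Its fiber there has dimension $D-hd=h-h_*$. The $\alpha_i$ are generically distinct, so nearby points of the fiber are pairwise inequivalent. Only finitely many of them share a given $C$, since $f_C$ is a finite map (Section 4.2). ∎

*Proof of Theorem 1(2).* Here $D=hd$, and $F$ is generically a local diffeomorphism. The image of the critical set and of $\mathcal P\setminus\mathcal P^\circ$ has dimension less than $D$. The fiber of a generic point avoids both sets. It is therefore discrete and definable, hence finite.

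To construct partners, put $\beta_1=x_1/\tau$ and $\beta_2=x_2/\tau$, and let $q$ denote the other coordinates. Let $K_0$ be the $2\times2$ principal block of $K$ on the directions $v_1$ in block 1 and $v_2$ in block 2. Let $\widetilde K$ be its Schur complement, and $\widetilde T$ the remaining part of $T$.

By Remark 8 below, $q\mapsto\operatorname{spec}(\widetilde T\widetilde K)$ is generically a local diffeomorphism. Fix such a point $q_0$ at which this spectrum is simple and the $\alpha_i$ are distinct.

The matrices $\tau TK$ and $(TK)^{-1}$ are analytic at $\tau=0$. Their nonzero eigenvalues there are those of $\operatorname{diag}(x)K_0$ and $(\widetilde T\widetilde K)^{-1}$, respectively. With the eigenvalues of $TK$ in decreasing order, the map
$$(x,q)\mapsto\big(\tau(\lambda_1+\lambda_2),\ \tau^2\lambda_1\lambda_2,\ \lambda_3,\dots,\lambda_{hd}\big)$$
therefore extends analytically to $\tau=0$. There it equals
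$$\big(x_1+x_2,\ x_1x_2\det K_0,\ \operatorname{spec}(\widetilde T\widetilde K)\big).$$

This limit is a local diffeomorphism at both $((1,2),q_0)$ and $((2,1),q_0)$, with the same value. For small $\tau>0$, the images of small neighborhoods of these two points share an open set. The resulting isospectral networks are inequivalent: the $\alpha_i$ allow only the identity permutation, and the values of $\beta_1$ differ. ∎

### 3.3 Multiplicities without symmetry

Cohn et al. (2010) use strongly regular graphs to imitate symmetry in point configurations. The trace argument below is analogous to that of Audenaert et al. (2007) for symmetric squares of graphs.

*Proof of Theorem 3.* Let $J$ be the all-ones matrix and $\mathcal A=\operatorname{span}(I,J,\Sigma)$. Strong regularity makes $\mathcal A$ closed under both the ordinary product and the entrywise product $\circ$. Its structure constants and traces depend only on the parameters of $\Gamma$. It contains $C=I+\rho\Sigma$ and the matrix $\Phi$ of angles with zero diagonal. All $s_{ij}$ equal $s=\sqrt{1-\rho^2}$.

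Identify $(y_1,\dots,y_d)\in(\mathbb R^d)^d$ with the matrix $M=(y_i\cdot v_j)$, and let $\Delta M$ be its diagonal part. Since
$$s^2R_{ij}=v_iv_j^\top+v_jv_i^\top-c_{ij}(v_iv_i^\top+v_jv_j^\top),$$
the operators in (2) become
$$T:M\mapsto M+(\Delta M)C,$$
$$A:M\mapsto\Phi M+s^{-1}\big[(\operatorname{tr}M)C+M^\top C-\Delta(CM)\,C-C(\Delta M)C\big].$$
Also $(\operatorname{tr}M)I=\Delta(J(\Delta M)J)$. Thus $TK$ is a fixed polynomial in $\Delta$, transposition, and left and right multiplications by elements of $\mathcal A$.

**Traces.** A word without $\Delta$ has the form $M\mapsto PMQ$ or $M\mapsto PM^\top Q$, with $P,Q\in\mathcal A$. Its trace is $\operatorname{tr}P\operatorname{tr}Q$ or $\operatorname{tr}(PQ)$, respectively. For a word containing $\Delta$, use cyclicity and
$$\Delta\big(P\operatorname{diag}(y)Q\big)=\operatorname{diag}\big((P\circ Q)y\big).$$
Its trace is that of a product of matrices $P\circ Q\in\mathcal A$. Hence every $\operatorname{tr}(TK)^k$ depends only on $\rho$ and the parameters.

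**Distinct eigenvalues.** Let $\Omega_0,\Omega_1,\Omega_2$ be the primitive idempotents of $\mathcal A$. For $y$ in the range of $\Omega_k$, the generators act on the nine matrices $\Omega_i\operatorname{diag}(y)\Omega_j$ with coefficients depending only on $k$. So $TK$ has at most 27 eigenvalues on the sum of their spans.

This sum contains all diagonal matrices, so $\Delta$ vanishes on the quotient. There the generators act on each pair $\Omega_iM\Omega_j,\ \Omega_jM^\top\Omega_i$ with coefficients depending only on $\{i,j\}$. This adds at most 12 eigenvalues. Counting zero gives 40.

**Symmetries.** A distributional symmetry acts orthogonally on the input. It fixes the label, whose law has support $[0,\infty)$ and positive finite mean. An orthogonal map preserving $N$ permutes the hyperplanes $v_i^\perp$ and preserves the odd part $\frac12\sum_iv_i\cdot x$. Since the $v_i$ are independent, it permutes them. The permutations that occur are exactly those preserving $C$, and these form $\operatorname{Aut}\Gamma$.

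If this group is trivial, a composite invariance $\gamma$ satisfies $\gamma^\top\nabla N(x)=\pm\nabla N(x)$ almost everywhere. Every nonempty $S\subseteq\{1,\dots,d\}$ is the active set on an open cone. By linearity, $\gamma^\top$ acts by a single sign on $\Lambda^\top(\mathbf 1_S\otimes\mathbb R^d)$. Since $\Lambda^\top$ is injective and $\mathbf 1_{\{i,j\}}=\mathbf 1_{\{i\}}+\mathbf 1_{\{j\}}$, the signs agree. Thus $\gamma=\pm I$ modulo $\ker H$.

**Prescribed groups.** Doyen and Kantor (2022) prove that every finite group is the automorphism group of a Steiner triple system on $u$ points, for all sufficiently large $u\equiv1,3\pmod 6$. Choose one $u$ for $G_1,\dots,G_n$.

The intersection graph of the triples is strongly regular, with parameters depending only on $u$. A family of more than seven pairwise intersecting triples has a common point. For $u>15$ the maximum cliques therefore correspond to the points, and the graph has the same automorphism group as the system. ∎

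## 4 Further Concepts and Proofs

### 4.1 The rank of the spectral map

We prove Proposition 6, taking $\xi=0$ for part (b). Put $\chi=1$ if $\xi\ne0$ and $\chi=0$ otherwise. If $\xi\neq0$, relabel the neurons so that $\xi_{12}\ne0$.

**Freeing the angles and $\pi$.** In (2), replace $1/\pi$ by a variable $\varepsilon$. Replace the term $\varphi I$ by $(\varphi+\psi+t\xi)I$, where $\psi\in\mathbb R^m$. At $t=0$, each minor of the Jacobian of $F$ in $(p,t)$ is a polynomial in $(\varphi+\psi,\varepsilon)$, with coefficients algebraic over $\mathbb Q(p)$.

By Lemma 5, a nonzero polynomial of this kind remains a nonzero analytic function at $\psi=0$, $\varepsilon=1/\pi$. It therefore suffices to find the required rank for one choice of $\psi$ and $\varepsilon$. By analyticity and connectedness, it suffices to find it at one configuration in $U$ with arbitrary positive scales.

In the rest of this subsection, $\varphi$ denotes the shifted angle. Its value can be prescribed freely, while
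$$d\varphi_{ij}=dc_{ij}/s_{ij}+\xi_{ij}\,dt. \tag{6}$$

If $h<d-1$, the eigenvalues are those for input dimension $h+1$, with $h$ of them repeated. Where the multiplicities are locally constant, the rank of $F$ equals that of the distinct eigenvalues, by the Vandermonde determinant. We may thus assume $h\ge d-1$.

**Weak coupling.** Take the $\alpha_i$ and $\beta_i$ pairwise distinct, and put
$$P_{ij}=\frac{\alpha_j}{\alpha_i-\alpha_j},\qquad Q_{ij}=\frac{\beta_j}{\alpha_i-\beta_j},\qquad \gamma_{ij}=\varphi^2s^2Q_{ij}+(\kappa^2-\varphi^2)P_{ij}.$$
Let $\eta_{i1},\dots,\eta_{i,d-1}$ be the eigenvalues on $v_i^\perp$ of
$$E_i=\sum_{j\ne i}\gamma_{ij}u_{ij}u_{ij}^\top .$$

Apply perturbation theory to $T^{1/2}(I+\varepsilon A)T^{1/2}$. The first-order terms vanish because $A_{ii}=0$. At an eigenvalue $\lambda$ of $T_i$, the second-order term is the compression to its eigenspace of
$$\lambda\sum_{j\neq i}A_{ij}T_j(\lambda-T_j)^{-1}A_{ji}.$$
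By (3), the eigenvalues are
$$\alpha_i\big(1+\varepsilon^2(\mu_i+\eta_{ik})+O(\varepsilon^3)\big),\qquad \beta_i\big(1+\varepsilon^2b_i+O(\varepsilon^3)\big), \tag{7}$$
where
$$\mu_i=\sum_{j\ne i}\varphi^2P_{ij},\qquad b_i=\sum_{j\ne i}\Big[\frac{(s+\varphi c)^2\beta_j}{\beta_i-\beta_j}+\frac{\varphi^2s^2\alpha_j}{\beta_i-\alpha_j}\Big].$$

We work only at points where every $E_i$ has simple spectrum. There the expansions (7) are analytic in all variables and may be differentiated.

Let $\Psi$ consist of the $h(d-2)$ differences $\eta_{ik}-\eta_{i1}$. In the balanced case, add the $h$ quantities $b_i-\mu_i-\eta_{i1}$. Let $r_h$ be the maximal rank of $\Psi$ in the variables $(v,t)$.

The leading terms of (7) are the scales, and ratios of eigenvalues give $\Psi$ at order $\varepsilon^2$. For small $\varepsilon\ne0$, the rank of $F$ is therefore at least $\dim z+r_h$. It remains to show that
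$$r_h\ge\begin{cases}\min\{h(d-2),\ h(d-1)-h_*+\chi\}&\text{in general},\\ h(d-1)-h_*+\chi&\text{in the balanced case}.\end{cases} \tag{8}$$
We argue by induction on $h$, restricting $\xi$ to the neurons present.

**The base $h=d-1$.** Take $v_i=e_i$. Then $E_i$ has the eigenvalue $0$, which persists under perturbation, and the eigenvalues
$$\gamma_{ij}=(Q_{ij}-P_{ij})\varphi_{ij}^2+P_{ij},\qquad j\ne i.$$
These are distinct and nonzero for generic $\varphi$. Since the $u_{ij}$ are orthonormal, their differentials are
$$d\gamma_{ij}=2\varphi\,\big[Q_{ij}\,d\varphi-P_{ij}(d\varphi+dc)\big].$$

The ratio $Q_{ij}/P_{ij}$ has a pole at $\alpha_i=\beta_j$ that $Q_{ji}/P_{ji}$ lacks, also when $\beta=2\alpha$. So the two ratios differ for generic scales. Then $d\gamma_{ij}=d\gamma_{ji}=0$ forces $d\varphi_{ij}=dc_{ij}=0$, and (6) gives $\xi_{ij}\,dt=0$. The rank is $\binom{d-1}2+\chi$, as (8) requires.

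**Adding a weak neuron.** Fix a point at which $r_h$ is attained. After a small perturbation, its directions are generic. Add a neuron with index $0$ and scales
$$\alpha_0=\tau^2,\qquad \beta_0=\tau\quad(\beta_0=2\tau^2\text{ in the balanced case}).$$
Write $c_j,s_j,\varphi_j$ for the quantities of the pair $0j$, and put $\Pi_i=I-v_iv_i^\top$. As $\tau\to0$, the old components of $\Psi$ converge to their former values, and
$$E_0\to-\sum_j\Big(1-\frac{2\varphi_jc_j}{s_j}\Big)\Pi_0v_jv_j^\top\Pi_0,\qquad b_0-\mu_0\to-\sum_j(s_j^2+2\varphi_js_jc_j). \tag{9}$$
All these quantities are analytic in $\tau$.

*Claim.* At $\varphi_1=\dots=\varphi_h=0$ and generic directions, the limit of $E_0$ has simple spectrum. Moreover, as functions of $v_0$, the $d-2$ differences $\eta_{0k}-\eta_{01}$ have independent differentials. These remain independent after adjoining either one $c_i$ or $b_0-\mu_0-\eta_{01}$.

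The conditions can be expressed through power sums of the eigenvalues. These are analytic on the connected set where $v_0$ is collinear with no $v_j$. By symmetry, one example with $i=1$ suffices.

Take $v_0=e_d$ and $v_k=s_ke_k+c_ke_d$ for $k<d$, with $1>s_1>\dots>s_{d-1}>0$. Take $v_j=e_1$ for $j\ge d$. The limit of $E_0$ is then diagonal with distinct entries. For a variation $\delta\in e_d^\perp$ of $v_0$, (6) and (9) give
$$d\eta_{0k}=4s_kc_k\delta_k,\qquad dc_1=s_1\delta_1,\qquad d(b_0-\mu_0)=0.$$
In the first formula, $d\varphi_k$ and $d\Pi_0$ each contribute half. This proves the claim.

At $\tau=0$ the old components do not depend on $v_0$, so the Jacobian is block triangular. In the balanced case the claim gives $r_{h+1}\ge r_h+d-1$, which proves (8). In general it gives $r_{h+1}\ge r_h+d-2$, which suffices when $r_h=h(d-2)$.

**The remaining direction.** In the general case, suppose $r_h<h(d-2)$. Some nontrivial combination $\sum y_{ik}\eta_{ik}$ of the old components has zero differential at the chosen point. The new neuron changes $E_i$ by
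$$\tau\alpha_i^{-1}\varphi_i^2\,\Pi_iv_0v_0^\top\Pi_i+O(\tau^2).$$
Let $q_{ik}$ be unit eigenvectors of $E_i$. The differential of the combination becomes $\tau\,dY+O(\tau^2)$, where
$$Y=\sum_i\varphi_i^2\,v_0^\top Y_iv_0,\qquad Y_i=\alpha_i^{-1}\sum_ky_{ik}q_{ik}q_{ik}^\top.$$

Choose $i$ with $Y_i\ne0$, and choose $v_0$ generic, so that $v_0^\top Y_iv_0\ne0$. Set $\varphi_j=0$ for $j\ne i$. In the variable $v_0$,
$$dY=2\varphi_i\,(v_0^\top Y_iv_0)\,dc_i/s_i+O(\varphi_i^2).$$
For small $\varphi_i\ne0$, the claim shows that $dY$ is independent of the $d-2$ new rows. Divide the row of the combination by $\tau$ and let $\tau\to0$. Block triangularity gives $r_{h+1}\ge r_h+d-1$. This proves (8), and hence Proposition 6. ∎

**Remark 8.** For $h=h_*$, the same proof shows that $\operatorname{spec}(\widetilde T\widetilde K)$ in Section 3.2 has generic rank $hd-2$. The minors are now rational in $(\varphi,\varepsilon)$, so Lemma 5 still applies. Expanding the Schur complement gives (7) with $\beta_1=\beta_2=\infty$ and those two eigenvalues omitted. In particular, $Q_{i1}=Q_{i2}=-1$.

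In the base case we still have $Q_{ij}\ne P_{ij}$. The pole argument covers every pair other than $\{1,2\}$. For that pair, $P_{12}$ and $P_{21}$ have opposite signs, so the two ratios differ. The induction does not alter $\beta_1$ or $\beta_2$.

### 4.2 Varying the scales at fixed angles

We prove Proposition 7. Let $\mathcal I$ index the coordinates of $z$. Give $x\in\mathcal I$ the weight $n_x=d-1$ if it is an $\alpha$-coordinate, and $n_x=1$ if it is a $\beta$-coordinate. In the balanced case put $n_x=d$.

**Strata.** In a suitable orthonormal basis, $T$ is diagonal for every complex $z$. All principal minors of $K$ are positive. Expanding the characteristic polynomial shows that $TK$ has exactly $\sum_{z_x\ne0}n_x$ nonzero eigenvalues.

In particular, the homogeneous components of $f_C$ vanish together only at $0$, so $f_C$ is a finite morphism. This is the setting of the multiplicative inverse eigenvalue problem of Friedland (1975).

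For $S\subseteq\mathcal I$, let $X_S=f_C(\mathbb C^S)$, and define $X_S'$ likewise for $C'$. These are irreducible varieties of dimension $|S|$. The points of $X_S$ with fewer nonzero eigenvalues than a generic point form $\bigcup_{x\in S}X_{S\setminus x}$. Comparing dimensions, eigenvalue counts and irreducible components gives the following rule.

$(*)$ If $X_S=X'_{S'}$, then $S$ and $S'$ have equally many coordinates of each kind. Moreover, every $X_{S_1}$ with $S_1\subseteq S$ equals some $X'_{S_1'}$ with $S_1'\subseteq S'$.

**Pairs.** For $i\neq j$, a stratum $X_{\{\alpha_i,\alpha_j\}}$ or $X_{\{\alpha_i,\beta_j\}}$ depends only on its kind and on $\varphi_{ij}$. Fix the kind, and denote the surface by $X(\varphi)$ for $0\le\varphi<\pi$. At $\varphi=0$ the two neurons decouple. In particular, $X_{\{\alpha_i,\beta_i\}}$ equals $X(0)$ of the second kind.

For fixed $\varphi'$, the set of $\varphi$ with $X(\varphi)=X(\varphi')$ is null. Otherwise, analyticity would give $X(\varphi)\subseteq X(\varphi')$ for all $\varphi$, and irreducibility would give $X(\pi/2)=X(0)$. The following table, computed from (3) with $z=(1,1)$, rules this out.

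| Kind | Distinct nonzero eigenvalues on $X(0)$ | Eigenvalues at $\varphi=\pi/2$ |
|---|---|---|
| $\alpha_i,\alpha_j$ | at most 2 | $1\pm\frac12,\ 1\pm\frac1\pi$ |
| $\alpha_i,\beta_j$ | at most 2 | $1,\ 1\pm\frac12$ |
| balanced | at most 4 | $1\pm\frac12$ and $\frac12\big(3b\pm\sqrt{b^2+2}\big)$ for each $b=1\pm\frac1\pi$ |

Thus, for generic $C$, a pair stratum involving two neurons differs from every pair stratum of the same kind involving a different set of neurons.

**The boundary components are distinct.** We show that the varieties $X_{\mathcal I\setminus x}$ are pairwise distinct, applying $(*)$ with $C'=C$. Only coordinates of the same kind need be compared.

If $X_{\mathcal I\setminus\alpha_1}=X_{\mathcal I\setminus\alpha_2}$, then $X_{\{\alpha_2,\alpha_3\}}$ equals a pair stratum not involving neuron 2. This is impossible.

If $X_{\mathcal I\setminus\beta_1}=X_{\mathcal I\setminus\beta_2}$, then $X_{\{\alpha_1,\alpha_3,\beta_2\}}=X_{S'}$ with $\beta_2\notin S'$. The substratum $X_{\{\alpha_1,\alpha_3\}}$ forces $S'=\{\alpha_1,\alpha_3,\beta_k\}$ with $k\ne2$. Then $X_{\{\alpha_1,\beta_2\}}$ equals a pair stratum not involving neuron 2, which is again impossible.

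The hypothesis of Proposition 7 gives $X_{\mathcal I}\subseteq X'_{\mathcal I}$ by Zariski density, and hence equality. By $(*)$ and distinctness, there is a unique bijection $x\mapsto x'$ of $\mathcal I$ with $X_{\mathcal I\setminus x}=X'_{\mathcal I\setminus x'}$. It preserves kinds.

**The scales agree.** Consider the cone
$$Z=\{(z,z'):f_C(z)=f_{C'}(z')\}.$$
Both of its projections are finite. Components of dimension less than $|\mathcal I|$ project into a proper algebraic subset, which we discard. Let $Z_0$ be any other component, and let $\widehat Z$ be the normalization of its projectivization.

Equality of determinants gives
$$\prod_xz_x^{n_x}=\text{const}\cdot\prod_x(z_x')^{n_x}\quad\text{on }Z_0, \tag{10}$$
with a nonzero constant.

A prime divisor of $\widehat Z$ maps onto a hypersurface under each projection. So at most one $z_x$ and at most one $z_y'$ vanish on it. By (10), some $z_x$ vanishes exactly when some $z'_y$ does. In that case $X_{\mathcal I\setminus x}=X'_{\mathcal I\setminus y}$, so $y=x'$, and (10) shows that the two orders of vanishing agree.

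Hence $z'_{x'}/z_x$ has no zeros or poles on the normal projective variety $\widehat Z$, and is constant. Since $\operatorname{tr}(TK)$ is a linear form in $z$ whose positive coefficients depend only on the kinds, every such constant is $1$.

**The angles agree.** We now have $z'_{x'}=z_x$ on $Z_0$, so we may compare the coefficients of $\operatorname{tr}(TK)^2$ as a quadratic form in $z$.

In the general case, (3) shows that the coefficient of $\alpha_i\beta_j$ is $2\varphi^2s^2/\pi^2>0$ for $i\ne j$, and zero for $i=j$. Therefore $x\mapsto x'$ comes from a single permutation of the neurons. The coefficient of $\beta_i\beta_j$ is
$$\frac2{\pi^2}(\sin\varphi-\varphi\cos\varphi)^2,$$
which is strictly increasing on $(0,\pi)$. So this permutation also matches the angles.

In the balanced case, the coefficient of $\alpha_i\alpha_j$ is $2/\pi^2$ times
$$4(s+\varphi c)^2+4\varphi^2s^2+\kappa^2+(d-2)\varphi^2 .$$
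With $s=\sin\varphi$ and $c=-\cos\varphi$, its derivative is
$$10\varphi\sin^2\varphi+2d\varphi+(2-\varphi^2)\sin2\varphi.$$
This is positive on $(0,\pi)$, since the last term has absolute value at most $4\varphi$. The angles again agree, and Proposition 7 follows. ∎

## 5 Concluding Remarks

Below the width $\binom d2$, the Hessian spectrum of a generic two-layer network determines $WW^\top$ and the $|a_i|$, up to relabeling. With positive output weights, it thus determines the predictor up to an orthogonal change of the input. From that width on, neuron rescalings supply enough freedom to defeat recovery, unless the layers are balanced. On the exceptional set, the spectrum need not even reveal whether the learning problem has any symmetry.

The uniqueness theorems concern exact eigenvalues of the expected loss. They provide neither a reconstruction algorithm nor a stability estimate. They also do not cover biases, deeper networks, or networks with a frozen output layer.
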